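\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\RR}{{\mathbb R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the Hopf-Lax formula for multiobjective costs with non-constant discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Visetti's Hopf-Lax formula for the set-valued value function of a discounted multiobjective problem is given a short, self-contained proof. Two Legendre transforms produce an optimal arc for each scalarization, and one separation argument gives the formula. If no convexity is required of the terminal cost, the same proof shows that the formula yields the closed convex hull of the value function.
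\end{abstract}

\section{Introduction}

This note concerns the problem
\[
\inf_{y(t)=x}\left(\int_t^T d_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T))\right),\tag{$P$}
\]
in which the costs $L$ and $g$ take values in $\RR^d$, ordered by a cone $C$, and $d_t$ is a discount factor. The infimum is taken in a complete lattice of subsets of $\RR^d$ (see \cite{survey}), so the value $U(t,x)$ of $(P)$ is a set. A Hopf-Lax formula recovers it from finite dimensional families of arcs.

For one objective and no discount, such formulas go back to Lax \cite{Lax} and Hopf \cite{Hopf}. In \cite{RZ}, Rinc\'on-Zapatero allowed a non-constant discount, and in \cite{HV}, Hamel and Visetti allowed several objectives. The formula with both features is Theorem 5.3 of Visetti \cite{V}, and it is the result proved here.

The proof in \cite{V}, the only one we know of, follows the plan of \cite{RZ}. It imports the fact that a family of arcs $Y_p$, $p\in\RR^n$, reaches every endpoint, referring to \cite[Lemma 3.1]{RZ} and to global inversion theory \cite{DGZ}. It compares arcs with a common endpoint through a set-valued Hamiltonian and its conjugate (Lemmas 3.2 and 3.3). It then establishes four coercivity statements in order to minimize the cost of $Y_p$ over $p$ (Lemmas 5.1 and 5.2), and ends with a supporting hyperplane argument.

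Here the cost of $Y_p$ is never estimated as a function of $p$. The displacement of $Y_p$ is the gradient of a real function $\Phi(p)$, the time integral of the Hamiltonian. We choose the best displacement $v$ first, and then let $p$ maximize $p\cdot v-\Phi(p)$. The first order condition says that $Y_p$ has the right endpoint, and the value of the maximum says that it is optimal. Thus one elementary lemma on the Legendre transform, used twice, replaces the imported result and the four lemmas above.

The tools are classical. Integrated Hamiltonians occur in Hopf-type formulas for nonautonomous equations \cite{VTS,HN}. Meeting finitely many linear constraints by solving a finite dimensional dual problem is a standard device in entropy minimization \cite{BL}. The integrated Fenchel inequality is already used in \cite{RZ}, and separation is the usual way from scalarizations back to sets \cite{survey,V}. Our contribution is the shorter proof obtained by combining them.

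The hypothesis on $g$ needs a comment. In \cite{V}, $g$ is required to have convex components, and this serves only to assert that $U(t,x)$ is convex. The assertion is correct if the components are the scalarizations $\zeta\cdot g$, with $\zeta$ in the dual cone. It is also correct for Cartesian components if $C\supseteq\RR^d_+$. For Cartesian components and an arbitrary cone, the formula itself can fail (Example~\ref{ex}). Theorem~\ref{main} covers both correct readings. In fact it shows that the formula holds if and only if $U(t,x)$ is convex.

\section{Preliminaries}

The notation is that of \cite{V}. Let $C\subseteq\RR^d$ be a closed convex cone, and put
\[
H^+(\zeta)=\{z\in\RR^d\mid\zeta\cdot z\geq0\},\qquad
C^+=\{\zeta\in\RR^d\mid C\subseteq H^+(\zeta)\}.
\]
The lattice operations on a family of sets $A_i\subseteq\RR^d$ are
\[
\inf_i A_i=\cl\bigcup_i A_i,\qquad \sup_i A_i=\bigcap_i A_i .
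\]

Two facts from convex analysis are taken for granted \cite{R}. First, a convex function $\RR^n\to\RR$ is continuous. Second, if $K\subseteq\RR^d$ is nonempty, closed and convex and $z\notin K$, then $\zeta\cdot z<\inf_{k\in K}\zeta\cdot k$ for some $\zeta\neq0$. In particular,
\begin{equation}\label{bipolar}
C=\bigcap_{\zeta\in C^+}H^+(\zeta).
\end{equation}

A function $\varphi:\RR^n\to\RR$ is \emph{superlinear} if $\varphi(w)/|w|\to+\infty$ as $|w|\to\infty$. Its Legendre transform is
\[
\varphi^*(p)=\sup_{w\in\RR^n}\,\bigl(p\cdot w-\varphi(w)\bigr).
\]
The next lemma is textbook material (compare \cite[Section 26]{R}). Its proof is included for completeness.

\begin{lemma}\label{leg}
Let $\varphi:\RR^n\to\RR$ be continuous and superlinear.
\begin{itemize}
\item[(i)] The supremum defining $\varphi^*(p)$ is attained, and $\varphi^*$ is continuous and superlinear.
\item[(ii)] If $\varphi$ is also $C^1$ and strictly convex, then $\nabla\varphi$ is bijective, $\varphi^*$ is $C^1$, and the maximizer is $(\nabla\varphi)^{-1}(p)=\nabla\varphi^*(p)$.
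\end{itemize}
\end{lemma}

\begin{proof}
(i) The function being maximized is continuous and tends to $-\infty$ at infinity, so it has a maximum. Hence $\varphi^*$ is finite and convex, and so continuous. Restricting $w$ to the sphere of any radius $R>0$ gives
\begin{equation}\label{growth}
\varphi^*(p)\geq R|p|-M_R,\qquad M_R=\max_{|w|=R}|\varphi(w)|,
\end{equation}
so $\varphi^*$ is superlinear.

(ii) By strict concavity, the maximizer $w(p)$ is the unique solution of $\nabla\varphi(w)=p$. Comparison with $w=0$ gives $\varphi(w(p))\leq\varphi(0)+|p|\,|w(p)|$, so $w(p)$ is bounded when $p$ is bounded. If $p_k\to p$, every cluster point of $w(p_k)$ solves $\nabla\varphi(w)=p$. Therefore $w(\cdot)$ is continuous. Finally, the definition of $\varphi^*$ gives
\[
(q-p)\cdot w(p)\leq\varphi^*(q)-\varphi^*(p)\leq(q-p)\cdot w(q),
\]
whence $\nabla\varphi^*(p)=w(p)$.
\end{proof}

\section{Variational problem with discount}

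Fix $x\in\RR^n$, times $0\leq t<T$ and functions $L,g:\RR^n\to\RR^d$. Write $L_\zeta=\zeta\cdot L$ and $g_\zeta=\zeta\cdot g$. We assume throughout that, for every $\zeta\in C^+\setminus\{0\}$,
\begin{itemize}
\item[(h1)] $L_\zeta$ is $C^1$, strictly convex and superlinear;
\item[(h2)] $g_\zeta$ is globally Lipschitz;
\item[(h3)] $d_t:[t,T]\to(0,1]$ is continuous.
\end{itemize}
These conditions follow from (h1)--(h3) of \cite{V}. The further assumptions made there, that $L_\zeta$ is $C^2$, that $d_t(t)=1$ and that $C$ has interior points, will not be needed.

Let $A(t,x)=\{y\in W^{1,1}([t,T],\RR^n)\mid y(t)=x\}$. The cost of an arc and the value function are
\[
J_t(y)=\int_t^T\bigl(d_t(s)L(\dot y(s))+C\bigr)\,ds+d_t(T)g(y(T)),
\qquad U(t,x)=\inf_{y\in A(t,x)}J_t(y).
\]
The integral is Aumann's. It is the set of the vectors $\int_t^Tf\,ds$, where $f$ is a \emph{selection} for $y$, that is, an integrable function with $f(s)\in d_t(s)L(\dot y(s))+C$ almost everywhere. The scalarized cost
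\[
I_{t,\zeta}(y)=\int_t^Td_t(s)L_\zeta(\dot y(s))\,ds+d_t(T)g_\zeta(y(T))
\]
is well defined in $(-\infty,+\infty]$, because $L_\zeta$ is bounded below. Adding a constant in $C$ to a selection gives a selection, and every selection satisfies $\zeta\cdot f\geq d_tL_\zeta(\dot y)$. Hence
\begin{equation}\label{basic}
J_t(y)+C=J_t(y),\qquad \zeta\cdot z\geq I_{t,\zeta}(y)\quad\text{for all }z\in J_t(y).
\end{equation}

\begin{remark}\label{cont}
We may suppose that $L$ is continuous. Indeed, its orthogonal projection onto the span of $C^+$ is continuous by (h1). By \eqref{bipolar} this projection differs from $L$ by vectors of $C\cap(-C)$, so it defines the same $J_t$ and $L_\zeta$. Consequently, if $y$ is $C^1$, then $d_tL(\dot y)$ is a selection. It yields a point $I_t(y)\in J_t(y)$ with $\zeta\cdot I_t(y)=I_{t,\zeta}(y)$. In particular $U(t,x)\neq\emptyset$.
\end{remark}

For $p\in\RR^n$ and $\zeta\in C^+\setminus\{0\}$, Lemma~\ref{leg}(ii) shows that
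\[
Y_{t,x,p,\zeta}(s)=x+\int_t^s(\nabla L_\zeta)^{-1}\left(\frac{p}{d_t(r)}\right)dr
\]
is a $C^1$ arc in $A(t,x)$.

\section{Hopf-Lax formula}

We first show that one of these arcs minimizes the scalarized cost. For Lipschitz discounts and $C^2$ Lagrangians, this statement is \cite[Theorem 3.1]{RZ}.

\begin{lemma}\label{opt}
For every $\zeta\in C^+\setminus\{0\}$ there is $\bar p\in\RR^n$ such that $Y_{t,x,\bar p,\zeta}$ minimizes $I_{t,\zeta}$ over $A(t,x)$.
\end{lemma}

\begin{proof}
Write $Y_p=Y_{t,x,p,\zeta}$ and define
\[
\Phi(p)=\int_t^Td_t(s)\,L_\zeta^*\left(\frac{p}{d_t(s)}\right)ds .
\]
Apply Lemma~\ref{leg} to $L_\zeta$. By \eqref{growth}, $\Phi(p)\geq(T-t)(R|p|-M_R)$ for every $R>0$, so $\Phi$ is superlinear. The integrand and its gradient in $p$ are continuous in $(s,p)$, so $\Phi$ is $C^1$, with
\[
\nabla\Phi(p)=Y_p(T)-x .
\]
Moreover $d_t(s)L_\zeta(w)\geq p\cdot w-d_t(s)L_\zeta^*(p/d_t(s))$ for all $w$, with equality at $w=\dot Y_p(s)$. Integration along $y\in A(t,x)$ gives
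\begin{equation}\label{fenchel}
\int_t^Td_t(s)L_\zeta(\dot y(s))\,ds\geq p\cdot(y(T)-x)-\Phi(p),
\quad\text{with equality for }y=Y_p .
\end{equation}
Taking the supremum over $p$, we get
\[
I_{t,\zeta}(y)\geq\Psi(y(T)-x),\qquad\text{where }\ \Psi(v)=\Phi^*(v)+d_t(T)g_\zeta(x+v).
\]

Now apply Lemma~\ref{leg}(i) to $\Phi$. Since $\Phi^*$ is continuous and superlinear and $g_\zeta$ is Lipschitz, $\Psi$ has a minimizer $\bar v$. Let $\bar p$ maximize $p\cdot\bar v-\Phi(p)$. Then $\bar v=\nabla\Phi(\bar p)=Y_{\bar p}(T)-x$, and the equality in \eqref{fenchel} gives
\[
I_{t,\zeta}(Y_{\bar p})=\bar p\cdot\bar v-\Phi(\bar p)+d_t(T)g_\zeta(x+\bar v)=\Psi(\bar v)\leq I_{t,\zeta}(y)
\]
for every $y\in A(t,x)$.
\end{proof}

In the theorem the index $\zeta=0$ is left out: it defines no arc, and $H^+(0)=\RR^d$ would not affect the intersection.

\begin{theorem}\label{main}
Assume \textup{(h1)--(h3)}. Then
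\begin{equation}\label{hull}
\cl\co U(t,x)=\sup_{\zeta\in C^+\setminus\{0\}}\left(\inf_{p\in\RR^n}J_t(Y_{t,x,p,\zeta})+H^+(\zeta)\right).
\end{equation}
If $g_\zeta$ is convex for every $\zeta\in C^+$, then $U(t,x)$ is closed and convex, and so
\begin{equation}\label{HL}
U(t,x)=\sup_{\zeta\in C^+\setminus\{0\}}\left(\inf_{p\in\RR^n}J_t(Y_{t,x,p,\zeta})+H^+(\zeta)\right).
\end{equation}
In particular, \eqref{HL} holds if $g$ has convex Cartesian components and $C\supseteq\RR^d_+$.
\end{theorem}

\begin{proof}
Write $U=U(t,x)$. For $\zeta\in C^+\setminus\{0\}$, let $z_\zeta=I_t(Y_{t,x,\bar p,\zeta})$, with $\bar p$ as in Lemma~\ref{opt}. That lemma, \eqref{basic} and Remark~\ref{cont} give
\[
z_\zeta\in\inf_{p\in\RR^n}J_t(Y_{t,x,p,\zeta})\subseteq U\subseteq z_\zeta+H^+(\zeta).
\]
Adding $H^+(\zeta)$ throughout, we see that the right-hand side of \eqref{hull} is
\[
V=\bigcap_{\zeta\in C^+\setminus\{0\}}\bigl(z_\zeta+H^+(\zeta)\bigr).
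\]
This set is closed and convex and contains $U$, so it contains $\cl\co U$. Conversely, if $z\notin\cl\co U$, there is $\zeta\neq0$ with $\zeta\cdot z<\inf_{u\in U}\zeta\cdot u$. Since $U$ is nonempty and $U+C\subseteq U$, this lower bound forces $\zeta\in C^+$. Then $\zeta\cdot z<\zeta\cdot z_\zeta$, so $z\notin V$. This proves \eqref{hull}.

Suppose now that every $g_\zeta$ is convex. For $i=0,1$, take $y_i\in A(t,x)$ and a point $z_i\in J_t(y_i)$ given by a selection $f_i$. Let $(y,f,z)$ be a convex combination of the two triples $(y_i,f_i,z_i)$. By \eqref{bipolar}, the convexity of all the $L_\zeta$ and of all the $g_\zeta$ gives, respectively,
\[
f(s)-d_t(s)L(\dot y(s))\in C\ \text{ a.e.},\qquad
z-\int_t^Tf\,ds-d_t(T)g(y(T))\in C .
\]
Hence $z\in J_t(y)+C=J_t(y)$. The union of the sets $J_t(y)$ is therefore convex, and so is its closure $U$. Finally, $C\supseteq\RR^d_+$ implies $C^+\subseteq\RR^d_+$, so in that case convex Cartesian components make every $g_\zeta$ convex.
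\end{proof}

By \eqref{hull}, formula \eqref{HL} holds exactly when $U(t,x)$ is convex. The following example shows that a convexity hypothesis on $g$ has to take the cone into account.

\begin{example}\label{ex}
Let $n=1$, $d=2$, $t=x=0$, $T=1$, $d_t\equiv1$, $C=-\RR^2_+$, and
\[
L(w)=-(w^2,w^2),\qquad g(b)=\bigl(4\max\{b,0\},\,4\max\{-b,0\}\bigr).
\]
For $\zeta\in C^+=-\RR^2_+$ we have $L_\zeta(w)=(|\zeta_1|+|\zeta_2|)w^2$. All the standing hypotheses of \cite{V} hold, and both Cartesian components of $g$ are convex. One coordinate of $g(b)$ always vanishes, so $\min\{z_1,z_2\}\leq0$ for every $(z_1,z_2)\in U(0,0)$. The arcs $y(s)=\pm s$ give the points $(3,-1)$ and $(-1,3)$ of $U(0,0)$. Their midpoint $(1,1)$ belongs to the right-hand side of \eqref{HL}, but not to $U(0,0)$.
\end{example}

\section{Conclusions}

The set-valued Hopf-Lax formula follows from the Legendre transforms of $L_\zeta$ and $\Phi$ and from separation in $\RR^d$. The proof needs no set-valued conjugates, no differences of sets and no global inversion theorem. It also supplies the minimizing parameter, called $p(t,x,\zeta)$ in \cite{V}, from which the study of the Hamilton-Jacobi-Bellman equation in that paper starts.

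Two intermediate claims of \cite{V} that go beyond its hypothesis (h1) are avoided as well. One is the bound $L_\zeta(w)\geq K|w|^{1+\epsilon}$ for large $|w|$ in the proof of Lemma 5.1, which fails for $w\operatorname{arsinh}w$. The other is the differentiability of $(\nabla L_\zeta)^{-1}$ in Remark 3.1, which fails for $w^4$.

\end{document}
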